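# Collapsibility of Quasi-Symmetric Graphical Log-Linear Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine when a quasi-symmetric graphical log-linear model, with sum-to-zero coding and unrestricted main effects, can be collapsed onto a subset of its variables. Necessary and sufficient conditions are obtained both for model collapsibility and for collapsibility of the maximum likelihood estimates over all positive tables. They depend only on the coloured graph and on which variables are binary. The condition for estimate collapsibility given by Gottard, Marchetti and Agresti is sufficient but not necessary: coloured edges can lie in the boundary of the eliminated variables, provided that they respect a local symmetry, which we describe by twin nodes. We also characterize when the fitted table factorizes over two sets of variables and collapses onto one of them. For either kind of collapsibility, every set of variables has a unique smallest collapsible superset, computable in polynomial time.

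*Key words:* collapsibility, coloured graph, decomposition, homologous variables, marginal table, twin nodes

## 1. Introduction

The analysis of a large contingency table often concerns only a few of its variables. It is then natural to ask whether the others can be summed out before a model is fitted. For graphical log-linear models the answer is classical. The margin follows the model of the induced subgraph exactly when each connected component of the eliminated variables has a complete boundary. The same condition ensures that fitting and marginalizing commute (Asmussen & Edwards, 1983, theorem 2.3).

When several variables share one categorical scale, their interactions may be symmetric, as in the quasi-symmetric (QS) models of Caussinus (1966) and Bhapkar & Darroch (1990). Gottard *et al.* (2011) combined such symmetries with conditional independence. Their *QS graphical models* record the constraints by colouring edges, as Højsgaard & Lauritzen (2008) had done for Gaussian models. They showed that the maximum likelihood (ML) estimates factorize over a decomposition whose two parts share no colour. Their proposition 3 states that the estimates collapse onto a set $a$ if and only if the boundaries are complete and

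$$\mathrm{col}(a)\cap\mathrm{col}(\mathrm{cl}(a^c))=\emptyset. \tag{1}$$

Here $\mathrm{col}(b)$ is the set of colours, other than black, on the edges within $b$, and $\mathrm{cl}(a^c)$ is the complement of $a$ together with its boundary. In particular, (1) forbids coloured edges in the boundary.

A small example shows that (1) is not necessary. Take three variables with $I\ge3$ levels, and colour the edge 12 red and the edges 13 and 23 blue. Every table of expected counts in the model has the form $\mu_{ijk}=\alpha_i\beta_js_{ijk}$ with $s_{ijk}=s_{jik}$, so its margin $\mu_{ij+}$ is quasi-symmetric. The likelihood equations include those for quasi-symmetry in that margin. Hence the estimates collapse onto $\{1,2\}$, although the boundary edge is coloured. If instead the edge 23 is green, we shall see that the margin need not even be quasi-symmetric.

In this article we find the exact conditions, for arbitrary coloured graphs and numbers of levels. Theorem 1 characterizes model collapsibility, including the case in which parameters are shared between retained and eliminated variables. Theorem 2 characterizes estimate collapsibility and replaces proposition 3 of Gottard *et al.* (2011). Theorem 3 gives the exact range of validity of the conclusion of their proposition 2, on decomposition. Theorem 4 shows that smallest collapsible supersets exist and can be found in polynomial time.

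Several related results are known. Frydenberg (1990) characterized collapsibility for mixed graphical models and related it to the cuts of Barndorff-Nielsen (1978); we use a cut in proving theorem 3. Améndola *et al.* (2020, theorem 5.5) proved a product formula for ML estimates in codimension zero toric fibre products. Smallest collapsible sets of uncoloured graphs were studied by Madigan & Mosurski (1990), Wang *et al.* (2011) and Heng *et al.* (2025). These works do not say which equality constraints of a coloured graph survive marginalization, and that is the main question here.

Section 2 fixes the models and the notions of collapsibility. Section 3 computes the linear span of the log margins and introduces twin nodes. Section 4 proves the four theorems. Section 5 applies them to models for two survey data sets, and section 6 comments on their scope. Graph terminology is collected in the appendix.

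## 2. Graphical QS models

### 2.1. The model space

Let $V$ be a finite set of variables, where $v$ has levels $1,\dots,r_v$ and $r_v\ge2$. Write $\mathcal I$ for the set of cells $\imath=(i_v)_{v\in V}$, and $\mathcal I_a$ for the set of marginal cells $\imath_a$. A function on $\mathcal I_a$ is also regarded as a function on $\mathcal I$. Every function $f$ on $\mathcal I$ has a unique expansion

$$f(\imath)=\sum_{c\subseteq V}\lambda^c(\imath_c),$$

in which each $\lambda^c$ sums to zero over each of its arguments. We call $\lambda^c$ the *$c$-term* of $f$.

Let $G$ be a graph on $V$ whose edges are black or coloured; black does not count as a colour. The endpoints of all edges of a given colour have the same number of levels, and the colour is *binary* if this number is 2. A set is *monochromatic* if it is complete, has at least two nodes, and all its edges have one colour. The following model is that of Gottard *et al.* (2011, definition 1).

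**Definition 1.** *The space $\mathcal L(G)$ consists of the functions whose terms satisfy the following conditions:*

(i) *$\lambda^c=0$ if $c$ is not complete;*

(ii) *$\lambda^c$ is symmetric in the arguments $v$ and $w$ whenever $vw$ is a coloured edge within $c$;*

(iii) *$\lambda^c$ and $\lambda^{c'}$ are equal as arrays whenever $c$ and $c'$ are monochromatic sets of the same size and colour.*

*The QS graphical model $\mathcal M(G)$ is the set of positive tables $\mu$ with $\log\mu\in\mathcal L(G)$.*

The arrays in (iii) are fully symmetric by (ii), so no ordering of the nodes is needed. If $r_v=r_w=2$, the symmetry in (ii) follows from the sum-to-zero constraints. The space $\mathcal L(G)$ contains every function of a single variable.

We partition the complete sets into *blocks*. The monochromatic sets of a given size and colour form one block, and every other complete set forms a block by itself. Only terms in the same block are linked by definition 1. For $i=1,2$, put

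$$z_{v,i}(\imath)=\mathbf 1\{i_v=i\}-1/r_v,\qquad z_{c,i}=\prod_{v\in c}z_{v,i}.$$

These functions vanish nowhere, and the expansion of $z_{c,i}$ consists of its $c$-term alone. For every block $\mathcal K$,

$$Z_{\mathcal K,i}=\sum_{c\in\mathcal K}z_{c,i}\in\mathcal L(G). \tag{2}$$

For $a\subseteq V$, let $G_a$ be the induced subgraph, with its black and coloured edges. The map $f\mapsto f_a=\sum_{c\subseteq a}\lambda^c$ sends $\mathcal L(G)$ onto $\mathcal L(G_a)$. Indeed, it has a linear right inverse $\sigma$, which copies each term to all members of its block in $G$ and assigns zero to blocks with no member within $a$.

### 2.2. Model fitting and collapsibility

For a positive table $n$, the ML estimate $\hat\mu$ exists under Poisson or multinomial sampling. It is the unique member of $\mathcal M(G)$ satisfying

$$\langle f,\hat\mu\rangle=\langle f,n\rangle\qquad\text{for all }f\in\mathcal L(G), \tag{3}$$

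where $\langle\cdot,\cdot\rangle$ is the ordinary inner product (Haberman, 1974). We write $\mu(\imath_a)$ for a marginal total, and $\hat\mu_a$ for the fit of $\mathcal M(G_a)$ to the marginal table $n(\imath_a)$.

**Definition 2.** *The model $\mathcal M(G)$ is model collapsible onto $a$ if the $a$-margin of every $\mu\in\mathcal M(G)$ belongs to $\mathcal M(G_a)$. It is estimate collapsible onto $a$ if $\hat\mu(\imath_a)=\hat\mu_a(\imath_a)$ for all $\imath_a$ and all positive tables $n$.*

We allow real entries in $n$. Requiring positive integer entries gives the same notion, because $n\mapsto\hat\mu$ is continuous and homogeneous of degree one.

## 3. Margins of QS graphical models

### 3.1. The linear span of the log margins

Fix $a\subseteq V$, and let $B$ range over the connected components of $a^c=V\setminus a$. A complete set that meets $B$ is contained in $B\cup\mathrm{bd}(B)$. For $f\in\mathcal L(G)$, $x\in\mathcal I_a$ and $y\in\mathcal I_B$, let $f_B(x,y)$ be the sum of the terms $\lambda^c$ with $c\cap B\ne\emptyset$. If $\mu=e^f$, the usual factorization over components gives

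$$\log\mu(x)=f_a(x)+\sum_Bg_B(x),\qquad g_B(x)=\log\sum_{y\in\mathcal I_B}e^{f_B(x,y)}. \tag{4}$$

Write $x\sim_Bx'$ if $f_B(x,\cdot)=f_B(x',\cdot)$ for every $f\in\mathcal L(G)$. Let $\mathcal A_B$ be the space of functions on $\mathcal I_a$ that are constant on the classes of $\sim_B$. Its members depend only on the variables in $\mathrm{bd}(B)$. It is closed under products and under division by members that vanish nowhere, and it contains $g_B$.

Different components may share parameters, so the functions $g_B$ cannot in general be varied independently. Nevertheless, the free main effects are enough to separate their contributions.

**Proposition 1.** *The logarithms of the $a$-margins of the members of $\mathcal M(G)$ span the space*

$$\mathcal L(G_a)+\sum_B\mathcal A_B.$$

*In particular, $\mathcal M(G)$ is model collapsible onto $a$ if and only if $\mathcal A_B\subseteq\mathcal L(G_a)$ for every $B$.*

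*Proof.* By (4), the span is contained in the stated space. Conversely, let $\omega$ be a function on $\mathcal I_a$ orthogonal to every log margin. Fix $B$, and choose $f\in\mathcal L(G)$ such that

(a) $f_B(x,\cdot)\ne f_B(x',\cdot)$ whenever $x\not\sim_Bx'$;

(b) for every $x$ and every edge $qq'$ within $B$, the function $f_B(x,\cdot)$ has a non-zero $qq'$-term.

Each of these finitely many requirements excludes a proper linear subspace of $\mathcal L(G)$. For (a), this follows from the definition of $\sim_B$. For (b), use $Z_{\mathcal K,1}$, where $\mathcal K$ is the block of $qq'$. Hence such an $f$ exists.

Introduce indeterminates $t_{q,j}$, for $q\in B$ and $1\le j\le r_q$, and the polynomials

$$P_x(t)=\sum_{y\in\mathcal I_B}e^{f_B(x,y)}\prod_{q\in B}t_{q,y_q}.$$

Each $P_x$ is irreducible over the reals. To see this, note that it is homogeneous of degree one in each group $(t_{q,j})_j$, and that its factors must also be homogeneous in each group. A non-trivial factorization would therefore partition $B$ into non-empty sets $B_1,B_2$, with $f_B(x,y)$ equal to a function of $y_{B_1}$ plus a function of $y_{B_2}$. Since some edge joins $B_1$ to $B_2$, this contradicts (b).

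The polynomial $P_x$ depends only on the class $C$ of $x$, so we denote it by $P_C$. Polynomials of different classes are not proportional. Otherwise $f_B(x,\cdot)-f_B(x',\cdot)$ would be constant for some $x\not\sim_Bx'$. This difference sums to zero over $y$, so it would vanish, contrary to (a).

For positive $t$, the function $f+\sum_{q\in B}\log t_{q,y_q}$ belongs to $\mathcal L(G)$. Its log margin is obtained from (4) by replacing $g_B(x)$ with $\log P_x(t)$. Thus, with $\omega_C=\sum_{x\in C}\omega(x)$, the sum $\sum_C\omega_C\log P_C(t)$ is constant in $t$. Let $\partial$ denote differentiation with respect to one of the indeterminates. Clearing denominators gives the polynomial identity

$$\sum_C\omega_C\,(\partial P_C)\prod_{C'\ne C}P_{C'}=0.$$

The irreducible polynomial $P_C$ divides none of the other $P_{C'}$. Nor does it divide $\partial P_C$, which is non-zero and has smaller degree. Hence $\omega_C=0$ for every $C$, that is, $\omega$ is orthogonal to $\mathcal A_B$.

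This holds for every $B$. By (4), $\omega$ is then orthogonal to $f_a$ for every $f\in\mathcal L(G)$, and hence to $\mathcal L(G_a)$. ∎

### 3.2. Twin nodes

The space $\mathcal A_B$ is defined on a table of exponential size. We now show that its symmetries can be read from the graph.

**Definition 3.** *Two distinct nodes $v,w\in\mathrm{bd}(B)$ are $B$-twins if the following holds for every complete set $c$ that meets $B$ and contains exactly one of them: $c$ and the set obtained from $c$ by exchanging $v$ and $w$ are monochromatic, with the same colour.*

Taking $|c|=2$ shows that twins have the same neighbours in $B$, and that each such neighbour is joined to both by edges of one colour. In particular, $r_v=r_w$. No condition is placed on the edge $vw$ itself.

Let $\mathcal F_B$ be the family of sets $F\subseteq\mathrm{bd}(B)$ such that $\sum_{u\in F}z_{u,i}\in\mathcal A_B$ for $i=1,2$.

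**Lemma 1.** *Let $S=\mathrm{bd}(B)$.*

(i) *Every node of $S$ belongs to some member of $\mathcal F_B$.*

(ii) *If $v,w$ are $B$-twins, every function in $\mathcal A_B$ is invariant under exchanging $x_v$ and $x_w$.*

(iii) *If $S$ is complete, two distinct nodes of $S$ are $B$-twins if and only if they belong to the same members of $\mathcal F_B$.*

*Proof.* For the function $f=Z_{\mathcal K,i}$ in (2),

$$f_B(x,y)=\sum_{\emptyset\ne d\subseteq B}z_{d,i}(y)\sum_{e\subseteq S:\ d\cup e\in\mathcal K}z_{e,i}(x).$$

For fixed $i$, the functions $z_{d,i}$ are linearly independent. Consequently, for every block $\mathcal K$ and every non-empty $d\subseteq B$,

$$\sum_{e\subseteq S:\ d\cup e\in\mathcal K}z_{e,i}\in\mathcal A_B. \tag{5}$$

We obtain two rules.

(R1) If $\mathcal K$ is a block of sets of size $|d|+1$, then $\{u\in S:d\cup\{u\}\in\mathcal K\}\in\mathcal F_B$.

(R2) Suppose that $c$ meets $B$, has at least two nodes and is not monochromatic. If $u\in S\setminus c$ and $c\cup\{u\}$ is complete, then $\{u\}\in\mathcal F_B$.

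The first is a special case of (5). In the second, $c$ and $c\cup\{u\}$ each form a block by themselves. By (5), both $z_{c\cap S,i}$ and $z_{c\cap S,i}z_{u,i}$ belong to $\mathcal A_B$, and so does their quotient $z_{u,i}$.

For (i), let $v\in S$ have a neighbour $q\in B$, and apply (R1) with $d=\{q\}$ and the block of $\{q,v\}$.

For (ii), it suffices to show that every $f_B$ is invariant under the exchange. Terms containing neither node are unaffected. Terms containing exactly one are exchanged in pairs, by definitions 3 and 1(iii). A term containing both also contains some $q\in B$, and the edges $qv$ and $qw$ are coloured. This term is invariant under the transpositions $(qv)$ and $(qw)$, and hence under $(vw)=(qv)(qw)(qv)$.

For (iii), if $F$ contains exactly one of $v,w$, then $\sum_{u\in F}z_{u,1}$ is not invariant under their exchange. By (ii), twins therefore belong to the same members of $\mathcal F_B$.

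Conversely, suppose that $v\ne w$ belong to the same members. Then neither $\{v\}$ nor $\{w\}$ is in $\mathcal F_B$. Let $c$ be a complete set meeting $B$ with, say, $v\in c$ and $w\notin c$. Put $d=c\cap B$ and $c'=(c\setminus\{v\})\cup\{w\}$. By (R1), the set $d\cup\{w\}$ belongs to the block of $d\cup\{v\}$. This block has at least two members, so both sets are monochromatic with a common colour $k$.

In particular, $w$ is adjacent to every node of $d$. As $S$ is complete, $c\cup\{w\}=c'\cup\{v\}$ is complete. Rule (R2), applied to $(c,w)$ and to $(c',v)$, now forces $c$ and $c'$ to be monochromatic. They contain $d\cup\{v\}$ and $d\cup\{w\}$, respectively, so both have colour $k$. ∎

When $\mathrm{bd}(B)$ is complete, lemma 1(iii) shows that being equal or $B$-twins is an equivalence relation on it. We call its classes *twin classes*, and write $[v]$ for the class of $v$.

## 4. Collapsibility and decomposition

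### 4.1. Model collapsibility

**Theorem 1.** *A QS graphical model $\mathcal M(G)$ is model collapsible onto $a$ if and only if every connected component $B$ of $a^c$ satisfies the following conditions:*

(i) *$\mathrm{bd}(B)$ is complete;*

(ii) *if $vw$ is a coloured edge within $\mathrm{bd}(B)$, every edge of $G_a$ with that colour joins a node of $[v]$ to a node of $[w]$, and so also lies within $\mathrm{bd}(B)$;*

(iii) *if $vw$ is a coloured edge within $\mathrm{bd}(B)$ and $r_v\ge3$, then $v$ and $w$ are $B$-twins.*

*When these conditions hold, every member of $\mathcal M(G_a)$ is the margin of a member of $\mathcal M(G)$.*

*Proof.* Fix $B$ and put $S=\mathrm{bd}(B)$. By proposition 1, the first assertion will follow if (i)–(iii) are equivalent to $\mathcal A_B\subseteq\mathcal L(G_a)$.

Necessity: For $F,F'\in\mathcal F_B$ and $i,j\in\{1,2\}$, the product

$$\Big(\sum_{u\in F}z_{u,i}\Big)\Big(\sum_{u\in F'}z_{u,j}\Big)$$

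belongs to $\mathcal A_B$, and hence to $\mathcal L(G_a)$. For distinct $v,w\in a$, its $vw$-term is

$$\mathbf 1_F(v)\mathbf 1_{F'}(w)\,z_{v,i}z_{w,j}+\mathbf 1_F(w)\mathbf 1_{F'}(v)\,z_{v,j}z_{w,i}. \tag{6}$$

Given distinct $v,w\in S$, use lemma 1(i) to choose $F\ni v$ and $F'\ni w$. With $i=j=1$, the term (6) is non-zero, so $vw$ is an edge. This proves (i).

Next, let $vw$ be a coloured edge within $S$, with $r_v\ge3$, and suppose that its endpoints are not twins. By lemma 1(iii), after interchanging their names if necessary, some $F\in\mathcal F_B$ contains $v$ but not $w$. Choose $F'\ni w$, $i=1$ and $j=2$. Then (6) equals $z_{v,1}z_{w,2}$. This is negative at $(x_v,x_w)=(1,3)$ and positive at $(3,1)$, contrary to definition 1(ii). This proves (iii).

Finally, let $vw$ be a coloured edge within $S$, and let $v'w'$ be an edge of $G_a$ with the same colour. Definition 1(iii), applied to (6) with $i=j=1$, gives

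$$\mathbf 1_F(v)\mathbf 1_{F'}(w)+\mathbf 1_F(w)\mathbf 1_{F'}(v)=\mathbf 1_F(v')\mathbf 1_{F'}(w')+\mathbf 1_F(w')\mathbf 1_{F'}(v') \tag{7}$$

for all $F,F'\in\mathcal F_B$. Introduce an indeterminate $\xi_F$ for each $F\in\mathcal F_B$, and put $\alpha_u=\sum_{F\ni u}\xi_F$ for $u\in a$. By lemma 1(i), $\alpha_u\ne0$ exactly when $u\in S$. Multiplying (7) by $\xi_F\xi_{F'}$ and summing yields

$$\alpha_v\alpha_w=\alpha_{v'}\alpha_{w'}.$$

The left side is non-zero, so $v',w'\in S$. By unique factorization, the linear forms on the two sides agree up to order and scalar factors. Their coefficients are 0 or 1, so the scalars equal 1. Lemma 1(iii) now gives (ii).

Sufficiency: Let $g\in\mathcal A_B$ have terms $\gamma^c$. These vanish unless $c\subseteq S$, so definition 1(i) holds by (i). By lemma 1(ii), $g$ is invariant under the group $\Gamma$ of permutations of $S$ that preserve every twin class. By uniqueness of the expansion, for $\pi\in\Gamma$ the array $\gamma^{\pi(c)}$ is $\gamma^c$ with its arguments relabelled by $\pi$.

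Let $vw$ be a coloured edge within $c\subseteq S$. If $r_v=2$, then $\gamma^c$ is automatically symmetric in $v,w$. Otherwise $(vw)\in\Gamma$ by (iii), with the same conclusion. Thus definition 1(ii) holds.

Let $c,c'\subseteq a$ be monochromatic sets of the same size and colour. If that colour does not occur within $S$, both terms vanish. Otherwise, by (ii), all its edges in $G_a$ join two fixed twin classes $P$ and $Q$, possibly equal. If $P=Q$, then $c,c'\subseteq P$. If $P\ne Q$, those edges form a bipartite graph, so $c$ and $c'$ are pairs with one node in each class. In either case, some $\pi\in\Gamma$ maps $c$ onto $c'$. The two arrays are symmetric, so they are equal. Hence $g\in\mathcal L(G_a)$.

Surjectivity: Suppose that the model is collapsible. For $y\in\mathcal I_{a^c}$, let $N(y)$ count the coordinates different from 1. This is a sum of functions of single variables. Hence, for real $t$,

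$$\Phi_t(\phi)(x)=\log\sum_y\exp\{(\sigma\phi)(x,y)-tN(y)\}$$

defines a continuous map of $\mathcal L(G_a)$ into itself. As $t\to\infty$, it converges uniformly on compact sets to the linear map $\Phi(\phi)=(\sigma\phi)(\cdot,(1,\dots,1))$, which therefore also maps $\mathcal L(G_a)$ into itself.

Let $m$ be the largest size of a non-zero term of $\phi\ne0$. Each term added by $\sigma$ has size at most $m$, and has at least one argument fixed in $\Phi(\phi)$. Thus $\phi$ and $\Phi(\phi)$ have the same terms of size $m$. It follows that $\Phi$ is injective, and hence invertible.

Given $\psi\in\mathcal L(G_a)$, for large $t$ the map

$$\phi\mapsto\Phi^{-1}(\psi)-\Phi^{-1}\{\Phi_t(\phi)-\Phi(\phi)\}$$

sends the closed unit ball centred at $\Phi^{-1}(\psi)$ into itself. By Brouwer's theorem it has a fixed point, and that point satisfies $\Phi_t(\phi)=\psi$. ∎

### 4.2. Estimate collapsibility

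Call $a$ *colour closed* if no colour occurs both on an edge of $G_a$ and on an edge with an endpoint outside $a$.

**Theorem 2.** *For a QS graphical model $\mathcal M(G)$ and $a\subseteq V$, the following are equivalent.*

(a) *The model is estimate collapsible onto $a$.*

(b) *The model is model collapsible onto $a$, and $a$ is colour closed.*

(c) *The set $a$ is colour closed, and every connected component $B$ of $a^c$ has a complete boundary. Moreover, each colour occurring within $\mathrm{bd}(B)$ satisfies one of the following:*

- *it occurs on only one edge of $G$, whose endpoints are $B$-twins;*
- *it is binary, and all its edges run between the same two distinct twin classes of $\mathrm{bd}(B)$.*

*Under these conditions, every twin class has at most two nodes. Hence a colour occurring within a boundary has at most four edges.*

*Proof.* We first show that

$$a\text{ is colour closed}\iff\mathcal L(G_a)\subseteq\mathcal L(G). \tag{8}$$

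If $a$ is colour closed, a block with one member within $a$ has all its members within $a$, which gives the inclusion. If a colour violates the condition, the sum of $z_{e,1}$ over its edges $e$ within $a$ belongs to $\mathcal L(G_a)$ but not to $\mathcal L(G)$.

Suppose that (a) holds. Taking $n\in\mathcal M(G)$ gives $\hat\mu=n$, so the margin of $n$ equals $\hat\mu_a\in\mathcal M(G_a)$. Thus the model is model collapsible. Now let $\omega$ be orthogonal to $\mathcal L(G)$, and take $n=1+\varepsilon\omega$ with $\varepsilon>0$ small. By (3), $\hat\mu=1$. For $\phi\in\mathcal L(G_a)$, estimate collapsibility and the marginal likelihood equations give $\langle\phi,\hat\mu\rangle=\langle\phi,n\rangle$, so $\langle\phi,\omega\rangle=0$. Hence $\mathcal L(G_a)\subseteq\mathcal L(G)$, and (b) follows from (8).

If (b) holds, the margin of $\hat\mu$ lies in $\mathcal M(G_a)$. By (3) and (8), it satisfies the likelihood equations of that model. Uniqueness gives (a).

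Condition (c) implies (b) by theorem 1. Assume (b), and suppose that $u,v,w$ are distinct members of one twin class. A neighbour $q\in B$ of $v$ is also adjacent to $u$. The complete set $\{q,u,v\}$ contains exactly one of the twins $v,w$, so it is monochromatic. Then $uv$ and $qv$ share a colour, contrary to colour closure. Thus twin classes have at most two nodes.

Now consider a colour occurring within $\mathrm{bd}(B)$. All its edges lie in $G_a$, and by theorem 1(ii) they join two fixed twin classes $P$ and $Q$. If $P=Q$, there is only one such edge, and it joins twins. If $P\ne Q$, the colour is binary by theorem 1(iii). This proves (c). ∎

The map $n\mapsto\hat\mu$ is real analytic, by (3) and the implicit function theorem. So when these conditions fail, the two estimates differ for Lebesgue-almost every positive table.

Condition (1) implies that $a$ is colour closed and that all boundary edges are black. The sufficiency part of proposition 3 of Gottard *et al.* (2011) is therefore a special case of theorem 2. Its necessity part fails in each of the following examples.

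*Example 1.* Take the path with edges 12, 23 and 34, of which only 23 is coloured, and let $a=\{2,3\}$. Each component of $a^c$ has a single boundary node, so the estimates collapse onto $a$. However, $\mathrm{cl}(a^c)=V$, and (1) fails. This defect could be removed by treating the components separately. The next two cannot.

*Example 2.* Take a triangle with $I\ge3$ levels at each node, colour 12 red, and let $a=\{1,2\}$. Nodes 1 and 2 are twins exactly when 13 and 23 share a colour. If both are blue, the estimates collapse, as in section 1. If both are red, the model collapses but the estimates do not. In all other cases, neither kind of collapsibility holds, although the boundary is complete.

*Example 3.* Take six binary variables. Let 13, 14, 23 and 24 be red, 15 and 25 blue, 36 and 46 green, and 12, 34 and 56 black. For $a=\{1,2,3,4\}$, the only component is $B=\{5,6\}$, with twin classes $\{1,2\}$ and $\{3,4\}$. The estimates collapse onto $a$, and the constraints $\lambda^{13}=\lambda^{14}=\lambda^{23}=\lambda^{24}$ hold in the margin. Thus the bound of four edges is attained. With three levels at each node, the same coloured graph is not even model collapsible onto $a$.

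### 4.3. Decomposition

The next lemma holds with "collapsible" read throughout in either of the two senses.

**Lemma 2.** (i) *If $\mathcal M(G)$ is collapsible onto $a$, then $\mathcal M(G_b)$ is collapsible onto $a\cap b$ for every $b\subseteq V$.*

(ii) *If $h\subseteq a$, $\mathcal M(G)$ is collapsible onto $a$, and $\mathcal M(G_a)$ is collapsible onto $h$, then $\mathcal M(G)$ is collapsible onto $h$.*

*Proof.* Part (ii) follows from definition 2. For (i), a component $B'$ of $b\setminus a$ lies in a component $B$ of $a^c$. Its boundary $S'$ in $G_b$ is a subset of $\mathrm{bd}(B)$, and so is complete.

Suppose that $v\in S'$ and that $v'\in b$ is a $B$-twin of $v$. Then $v'$ has the same neighbours in $B'$ as $v$, so $v'\in S'$. The two nodes are $B'$-twins in $G_b$, because every complete set of $G_b$ meeting $B'$ is a complete set of $G$ meeting $B$. Conditions (ii) and (iii) of theorem 1 therefore pass from $B$ to $B'$. Colour closure also passes to $G_b$, so theorem 2(b) gives the assertion for estimates. ∎

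Proposition 2 of Gottard *et al.* (2011) establishes the identities

$$\hat\mu(\imath)=\frac{\hat\mu_a(\imath_a)\,\hat\mu_b(\imath_b)}{\hat\mu_{a\cap b}(\imath_{a\cap b})},\qquad\hat\mu(\imath_a)=\hat\mu_a(\imath_a), \tag{9}$$

when $a\cap b$ is a complete separator and $\mathrm{col}(a)\cap\mathrm{col}(b)=\emptyset$. In fact the separator need be neither complete nor black.

**Theorem 3.** *Let $a\cup b=V$. Both identities in (9) hold for all positive tables if and only if no edge joins $a\setminus b$ to $b\setminus a$ and $a$ satisfies condition (c) of theorem 2.*

*Proof.* Necessity: The second identity is estimate collapsibility onto $a$. If an edge $vw$ joins $a\setminus b$ to $b\setminus a$, use (2) to choose $n\in\mathcal M(G)$ whose logarithm has a non-zero $vw$-term. Then $\hat\mu=n$. The logarithm of the right side of the first identity has no such term, so that identity fails.

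Sufficiency: The second identity follows from theorem 2. By colour closure, $\mathcal L(G)=\mathcal L(G_a)\oplus\mathcal L^+$, where $\mathcal L^+$ consists of the members of $\mathcal L(G)$ with $f_a=0$. For $\phi\in\mathcal L(G_a)$ and $f\in\mathcal L^+$, the table $\mu=e^{\phi+f}$ factorizes as

$$\mu(\imath)=\mu(\imath_a)\,p_f(\imath_{a^c}\mid\imath_a),$$

where the conditional distribution $p_f$ is proportional to $e^f$. By (4), the log margin is $\phi+\sum_Bg_B$. The sum $\sum_Bg_B$ depends only on $f$, and belongs to $\mathcal L(G_a)$ by proposition 1. Thus the pairs consisting of the margin and $f$ parametrize the model bijectively, and range over $\mathcal M(G_a)\times\mathcal L^+$.

The Poisson log likelihood is the marginal log likelihood plus

$$\ell(f)=\sum_\imath n(\imath)\log p_f(\imath_{a^c}\mid\imath_a).$$

Since $\hat\mu$ exists and is unique, $\ell$ has a unique maximizer $\hat f$, and $\hat\mu=\hat\mu_a\,p_{\hat f}$.

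By lemma 2(i), the same argument applies to $G_b$ and $a\cap b$. Every complete set not contained in $a$ is contained in $b$. Hence the space $\mathcal L^+$, the conditional distributions $p_f$ and the function $\ell$ are the same in the two problems. It follows that $\hat\mu_b=\hat\mu_{a\cap b}\,p_{\hat f}$, which proves the first identity. ∎

### 4.4. Smallest collapsible sets

**Theorem 4.** *Fix either kind of collapsibility for a QS graphical model $\mathcal M(G)$. Collapsibility onto a given set can be decided in $O(|V|^5)$ operations. For every $a\subseteq V$, there is a set $a^*\supseteq a$ onto which the model is collapsible and which is contained in every other such set. It can be found with $O(|V|^2)$ collapsibility tests.*

*Proof.* In definition 3, it suffices to examine complete sets of at most four nodes. Indeed, suppose that $c$ contains $v$ and $q\in B$, but not $w$. Every edge of $c$ lies in a subset of $c$ that contains $q,v$ and has at most four nodes. If all these subsets pass the test, every edge of $c$ has the colour of $qv$. The same then holds for every pair in the set obtained by exchanging $v$ and $w$.

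There are $O(|V|^2)$ pairs to examine for each component $B$, and $O(|B||V|^2)$ sets for each pair. Summing over $B$ gives $O(|V|^5)$ operations. The remaining conditions of theorems 1 and 2 can be checked within this bound.

To construct $a^*$, start with $h=a$. If $\mathcal M(G)$ is collapsible onto $h$, stop. Otherwise, set $b=V$ and examine each $v\notin h$ once, deleting $v$ from $b$ whenever $\mathcal M(G_{b\setminus\{v\}})$ is not collapsible onto $h$. At the end, $\mathcal M(G_b)$ is not collapsible onto $h$, so $b\ne h$. By lemma 2(i), $\mathcal M(G_{b'})$ is collapsible onto $h$ whenever $h\subseteq b'\subsetneq b$.

Let $\mathcal M(G)$ be collapsible onto some $a'\supseteq h$. By lemma 2(i), $\mathcal M(G_b)$ is collapsible onto $a'\cap b$. If $a'\cap b\ne b$, the preceding paragraph and lemma 2(ii) would make $\mathcal M(G_b)$ collapsible onto $h$, a contradiction. Hence $b\subseteq a'$.

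Replace $h$ by $b$ and repeat. The set $h$ grows strictly and remains inside every collapsible superset of $a$. The procedure therefore stops at $a^*$ after at most $|V|$ enlargements, each using $O(|V|)$ tests. ∎

## 5. Examples

We apply the results to the two General Social Survey tables analysed by Gottard *et al.* (2011, section 5).

### 5.1. Abortion and the death penalty

The first table has three binary abortion items, $D,H,R$, and a binary item $P$ on the death penalty. In their model 2, the triangle $DHR$ has one colour and the edge $RP$ is black. The smallest superset of $\{D,H\}$ onto which the estimates collapse is $\{D,H,R\}$.

In their model 3, the edge $RP$ has the colour of the triangle. By theorem 1, the model still collapses onto $\{D,H,R\}$. However, the only colour closed superset of $\{D,H\}$ is now $V$, so no variable can be discarded without changing the fitted $D\times H$ margin in general.

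### 5.2. Government policy

The second table has three-level ratings of policy on the environment ($E$), living standards of the old ($O$) and unemployment ($U$). The ratings form a triangle, and gender is joined to $U$ by a black edge. Their model B gives the triangle three colours, and their model C gives it one.

Let $a=\{E,O\}$. Model B is not model collapsible onto $a$. Model C is model collapsible, but not estimate collapsible. Between them lies the model in which $EU$ and $OU$ share a colour and $EO$ has another. It has 34 residual degrees of freedom and, by nesting, a deviance between their reported values 30.03 and 43.06.

This intermediate model violates (1), but is estimate collapsible onto $a$ by theorem 2. Its fitted $E\times O$ margin is therefore the ordinary QS fit to the observed margin, namely

$$\begin{pmatrix}183&122+\delta&160-\delta\\71-\delta&176&157+\delta\\73+\delta&140-\delta&329\end{pmatrix},$$

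where $\delta=0$ gives the observed counts. The fit is determined by

$$(122+\delta)(157+\delta)(73+\delta)=(71-\delta)(140-\delta)(160-\delta),$$

which gives $\delta\approx2.31$. The four-way model need not be fitted.

## 6. Discussion

Colours affect collapsibility in two ways. Marginalization may destroy a constraint among the retained variables, and the twin classes determine exactly when it does. A constraint may also tie a retained parameter to an eliminated one, which always prevents estimate collapsibility. Without colours neither obstruction arises, and theorems 1 and 2 reduce to the graphical case of the result of Asmussen & Edwards (1983).

The proofs use the full strength of definition 1. Proposition 1 relies on unrestricted main effects, so it does not cover models with coloured nodes. Rule (R2) uses sum-to-zero coding and the presence of a term for every complete set. Thus the criteria are not claimed for reference-level coding, or for models from which higher-order interactions have been removed. Finally, theorem 3 concerns the two identities in (9) together. We have not characterized the pairs of sets for which the first holds on its own.

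## Appendix: graph theory

All graphs are finite and undirected, without loops or multiple edges. Adjacency ignores colours. An edge lies *within* a set if both its endpoints belong to that set. A set is *complete* if every two of its nodes are adjacent; this includes the empty set and single nodes.

The *connected components* of a set $b$ are the node sets of the maximal connected subgraphs of $G_b$. The *boundary* $\mathrm{bd}(b)$ consists of the nodes outside $b$ that have a neighbour in $b$, and the *closure* is $\mathrm{cl}(b)=b\cup\mathrm{bd}(b)$. When $a\cup b=V$, the set $a\cap b$ is a *separator* if no edge joins $a\setminus b$ to $b\setminus a$.
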